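# THE SMALLEST COMPLEXITY PENALTY FOR CONSISTENT LEARNING IN NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider learning a bounded function, observed in Gaussian noise of known (unit) variance, by a network with $m$ inputs, one hidden layer of threshold or rectified linear units, and a linear output. Neither the weights nor the number $h$ of hidden units is bounded in advance. The network is chosen by adding the penalty $ch\ln n/n$ to the empirical square error on $n$ examples, and its predictions are clipped to the range of the target. We prove that for $c>0$ this criterion is consistent for all input distributions and targets if and only if $c\ge 2(m-1)$. In particular, the minimum description length (MDL) criterion in its usual form, with a charge of $\ln n/n$ per weight, is universally consistent if and only if there are at most four inputs. With five or more, there is a fixed, compactly supported input distribution on which it fails to learn the zero function along a sequence of sample sizes. For threshold units and $m\ge2$ we also bound the noise that $h$ units can fit, for all inputs and all sizes at once. It follows that every $c>2(m-1)$ attains Barron's index of resolvability up to a constant factor, and that MDL does so when the size is limited to $n^a$ with $0<a\le1$ and $(m-2)a<2$.

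## 1 INTRODUCTION

A criterion for machine size must charge enough for each new unit to keep the machine from fitting noise. Any further charge suppresses structure that could have been learned. It is therefore natural to ask for the smallest charge that is safe whatever the distribution of the examples.

Wang and Venkatesh [26] took up this question for nested families of neural networks. For a machine with $d$ weights, they argued that a penalty of order $d\ln n/n$ is about the smallest distribution-free penalty that gives consistent learning. This is the order prescribed by Rissanen's MDL principle [20] and Schwarz's criterion [24]. Their theorem assumes a unique nondegenerate optimum, and it draws its consistency from the restriction $d=o(n/\ln n)$. It does not say which penalties ensure consistency by themselves.

Other work bears on this question from three directions. First, networks are universally consistent when their growth is restricted beforehand [18]. Sufficiently large penalties give risk bounds with no such restriction [2, 4]; for our networks, the theory of Birgé and Massart [4] covers $c>2m$. Second, minimal penalties are known for certain collections of Gaussian linear models [5] and for location mixtures with a compact parameter set [12]. Schwarz's criterion needs no prior bound on the order of a Markov chain [8]. Third, for networks of fixed size, Hagiwara [15] and Fukumizu [11] showed that surplus units overfit more than regular theory predicts. In particular, two surplus units can raise the log likelihood ratio to order $\ln n$ [11]. Rynkiewicz [21] proved that penalized criteria find the true size when both the weights and the size are bounded. To our knowledge, neither the critical constant for networks nor the universal consistency of MDL without a bound on size has been determined.

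In this paper we settle both questions for one hidden layer of threshold or rectified linear units, in Gaussian noise of known variance. The critical charge is $2(m-1)\ln n/n$ per hidden unit (Theorem 1). MDL charges $(m+2)\ln n/n$, which suffices exactly when $m\le4$. In contrast with the inconsistency found by Grünwald and Langford [13], the failure occurs in a correctly specified model.

For threshold units we then describe how the cost of a unit depends on the size of the machine. On any $n$ inputs, $h$ units can remove at most about
$$h\,[\,m\ln n+(m-2)\ln h\,]$$
from the sum of squares of the noise (Theorem 2). The cost per unit is thus at most about $m\ln n$ in small networks and $2(m-1)\ln n$ in the largest ones, and neither constant can be lowered. The failure of MDL is consequently invisible at any fixed size. The bound also shows that the transition is abrupt: a penalty slightly below the critical one is inconsistent, while one slightly above it attains the index of resolvability (Theorem 3).

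Inconsistency is proved by constructing inputs on which a small shared pool of units cancels the unwanted part of every other unit. The upper bound combines Bonami's inequality [6], the induction behind Sauer's lemma [22], and a theorem of Aronov, Matoušek and Sharir [1] on hyperplane arrangements.

## 2 THE LEARNING PROBLEM

The examples $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of a pair satisfying
$$y=g(x)+\xi .$$
The input $x\in\mathbb R^m$ has an unknown distribution $P$. The target $g$ is measurable, with $|g|\le B$ for a known $B>0$. The noise $\xi$ is centered Gaussian and independent of $x$. Its variance is known and is scaled to one.

The hypothesis class $\mathcal H_h$, $h\ge0$, consists of the functions
$$f(x)=a_0+\sum_{j=1}^h a_j\,\psi(\ell_j(x)),$$
where the $a_j$ are arbitrary reals and the $\ell_j$ are arbitrary affine functions. There are $d=(m+2)h+1$ weights. The activation is either the *threshold* $\psi(t)=\mathbf 1\{t>0\}$ or the *rectifier* $\psi(t)=\max(t,0)$. Sections 3 and 4 apply to both.

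Write $\mathcal E_n(f)\triangleq\frac1n\sum_i(y_i-f(x_i))^2$ for the empirical error, and fix $c>0$.

**Criterion P(c)** *Select $\hat h\ge0$ and $\hat f\in\mathcal H_{\hat h}$ to minimize*
$$\mathcal E_n(f)+\frac{c\,h\ln n}{n}\qquad(h\ge0,\ f\in\mathcal H_h)$$
*to within $1/n$ of the infimum.*

Our results hold for every measurable selection. By MDL we mean the choice $c=m+2$.

## 3 GENERALIZATION ERROR

Let $[f]$ denote $f$ clipped to $[-B,B]$. The generalization error, in excess of the noise variance, is
$$\mathcal E(f)\triangleq\int([f]-g)^2\,dP .$$
A criterion is *universally consistent* if $\mathbb E\,\mathcal E(\hat f)\to0$ for every $P$ and every $g$ as above.

*On notation:* We identify a function with its vector of values at $x_1,\dots,x_n$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the unnormalized Euclidean inner product and norm. The noise vector is also written $\xi$. A *cut* of a finite set is the subset on which some affine function is positive. The constant $C$ may change from line to line. It depends only on $m$ unless we say otherwise.

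We first record the standard estimates that link training and generalization.

**Lemma 1** *On any $n$ points, $\mathcal H_h$ lies in a union of at most $(2n^m)^h$ subspaces of dimension at most $(m+1)h+1$. For $1\le h\le n$, the number of subspaces can be taken to be at most $(9n^m/h)^h$.*

PROOF: There are at most $2n^m$ cuts [7]. Each unit is the indicator of a cut times an affine function, so the multiset of $h$ cuts determines a subspace of the stated dimension. For $h\le n$ there are at most $\binom{2n^m+h}{h}\le(3en^m/h)^h$ such multisets. ▌

**Lemma 2** *The following statements hold with probability tending to one, uniformly in $P$ and $g$.*

*(a) For all $h\ge0$ and $f\in\mathcal H_h$, with $C$ depending on $m$ and $B$,*
$$\mathcal E(f)\le \frac{8\|f-g\|^2+C(h+1)\ln n}{n}.$$

*(b) Given $L,\delta>0$, there is a constant $\epsilon=\epsilon(m,L,\delta)>0$ with the following property. If $f\in\mathcal H_h$, $h\le Ln/\ln n$, and $|f(x_i)|>\delta$ for at least $\delta n$ indices, then $P\{|f|>\delta\}\ge\epsilon$.*

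PROOF: (a) By Lemma 1 and the covering bound for clipped linear spaces [14, Theorems 9.4 and 9.5], the functions $[f]-g$ have $L^2$ covering numbers at most $n^{C(h+1)}$ at radius $1/n$ on any $2n$ points. Theorem 11.2 of [14] then gives, for $t\ge 24/n$,
$$\mathbb P\big\{\exists f\in\mathcal H_h:\ \mathcal E(f)^{1/2}>2n^{-1/2}\|[f]-g\|+t\big\}\le 3n^{C(h+1)}e^{-nt^2/C}.$$
Take $t^2$ to be a large multiple of $(h+1)\ln n/n$, sum over $h$, and use $\|[f]-g\|\le\|f-g\|$.

(b) Draw $Kn$ further inputs, where $K>4$ is a fixed integer, and put $\epsilon=\delta/(2K)$. Suppose that $f$ violates the statement. By Markov's inequality, with probability at least $1/2$ the set $\{|f|>\delta\}$ contains at most $\delta n$ of the new inputs. It then contains $r\ge\delta n$ points of the pooled sample, at least half of them among the first $n$. Under a random permutation, a given set of $r$ points is so placed with probability at most
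$$2^r(K+1)^{-r/2}\le(4/K)^{\delta n/2}.$$
By Lemma 1 and Sauer's lemma, the sets $\{|f|>\delta\}$ have at most $e^{CLn}$ traces on the pooled sample for large $n$, with $C$ independent of $K$. The failure probability is at most $2e^{CLn}(4/K)^{\delta n/2}$, which tends to zero if $K$ is large. ▌

## 4 CONSISTENT LEARNING

**Theorem 1** *Let $m\ge1$ and $c>0$, and let the hidden units be thresholds or rectifiers. Criterion P(c) is universally consistent if and only if*
$$c\ge 2(m-1).$$
*If $c<2(m-1)$, there is a compactly supported distribution $P$ for which the target $g=0$ gives $\limsup_n\mathbb E\,\mathcal E(\hat f)>0$.*

We prove the two directions in turn.

### 4.1 Sufficiency

Let $c\ge2(m-1)$. Networks are dense in $L^2(P)$ for every bounded nonconstant activation [16]. This covers rectifiers too, since $\psi(t)-\psi(t-1)$ is bounded. Comparison with fixed networks that approximate $g$ gives
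$$\mathcal E_n(\hat f)+\hat s\le1+o_P(1),\qquad \hat s\triangleq c\hat h\ln n/n. \tag{1}$$
We may therefore restrict attention to sizes $h$ for which $s\triangleq ch\ln n/n\le2$.

Condition on the inputs. By Lemma 1, the vectors $f-g$ with $f\in\mathcal H_h$ lie in a union of subspaces $W$ of dimension $D=(m+1)h+2$. The logarithm of the number of subspaces is zero for $h=0$, and otherwise at most
$$(m-1)h\ln n+h\ln(9n/h)\le ns/2+o(n).$$
This is uniform in $h$, since $h=O(n/\ln n)$.

Let $\Pi_W$ be the orthogonal projection on $W$. The tail bound for the projection of a random direction [9, Lemma 2.2] implies
$$\mathbb P\{\|\xi-\Pi_W\xi\|^2\le z\|\xi\|^2\}\le(en/D)^{D/2}\,z^{(n-D)/2}\qquad(0<z<1).$$
Here $D=o(n)$ and the first factor is $e^{o(n)}$. Fix $\epsilon>0$, take $z=e^{-s-\epsilon}$, and sum over $W$ and $h$. With probability at least $1-e^{-\epsilon n/2+o(n)}$, all these subspaces satisfy
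$$\|\xi-\Pi_W\xi\|^2\ge e^{-s-\epsilon}\|\xi\|^2. \tag{2}$$

Now let $W$ be a subspace for size $\hat h$ that contains $u=\hat f-g$. Then
$$n\mathcal E_n(\hat f)=\|\xi-\Pi_W\xi\|^2+\|\Pi_W\xi-u\|^2 . \tag{3}$$
Since $\epsilon$ is arbitrary, (1)–(3) give $e^{-\hat s}+\hat s\le1+o_P(1)$. The function $e^{-s}+s$ increases strictly from the value $1$, so $\hat s\to0$ in probability.

It follows from (2) that $\|\Pi_W\xi\|^2=o_P(n)$, and then from (1) and (3) that $\|\Pi_W\xi-u\|^2=o_P(n)$. Hence $\|u\|^2=o_P(n)$, and Lemma 2(a) gives $\mathcal E(\hat f)\to0$ in probability. The error is bounded, so its expectation also tends to zero. ▌

### 4.2 Necessity

Isolating the points on a hyperplane ordinarily takes two threshold units, one on each side. We construct inputs on which it takes essentially one. The starting point is the lattice configuration used by Elekes [10] to obtain many incidences. Each lattice point is replaced by a tiny convex arc. A hyperplane then shaves one point from every arc that it touches, and its effect on the remaining arcs is cancelled by shared units.

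**Lemma 3** *Let $m\ge2$, let $T\subset\mathbb R^m$ be finite and nonempty, and let $b\ge1$ and $J\ge m$ be integers. Every ball about the origin contains a set $G$ for which $T+G$ has $n=|T||G|=2m|T|bJ^{m+4}$ points and carries a family $\mathcal A$ of $J$-element subsets with these properties.*

*(i) The family has $nb^{m-1}/(2J)$ members. Two members share at most $m-1$ points, and each point belongs to at most $b^{m-1}$ members.*

*(ii) For every $\mathcal S\subseteq\mathcal A$, some network with at most $|\mathcal S|+2n/J^2$ hidden units equals $\sum_{A\in\mathcal S}\mathbf 1_A$ on $T+G$ and is continuous at every point of $T+G$.*

PROOF: Put $k=J^2$ and $q=mkbJ^{m-1}$. Define $\phi$ by $\phi(0)=0$ and $\phi(p)-\phi(p-1)=(p-1)b+\frac12$. For small $\tau>0$, let $G_0$ consist of the $2qJk$ points
$$x(i,z,p)=(i,i^2,\dots,i^{m-1},z)+\tau\,(p,0,\dots,0,\phi(p)),$$
with integers $1\le i\le J$, $1\le z\le2q$ and $1\le p\le k$. The $k$ points with a given $(i,z)$ form a *cluster*. For small $\tau$, a generic linear function $\lambda$ maps the clusters into disjoint intervals.

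Consider the polynomials $Q(i)=\gamma_0+\gamma_1i+\dots+\gamma_{m-1}i^{m-1}$ with positive integer coefficients satisfying
$$\gamma_0\le q,\qquad \gamma_1\le kb,\qquad \gamma_2,\dots,\gamma_{m-1}\le b .$$
There are $qkb^{m-1}$ of them, and $1\le Q(i)\le2q$ for $1\le i\le J$. The function $p\mapsto\gamma_1p-\phi(p)$ attains its maximum $M_Q$ at $p_Q=\lceil\gamma_1/b\rceil$, and is at most $M_Q-\frac12$ elsewhere. Set
$$A_Q\triangleq\{x(i,Q(i),p_Q):1\le i\le J\}.$$
Two of the polynomials agree at no more than $m-1$ places. A point $x(i,z,p)$ belongs to at most $b^{m-1}$ of the sets, because $p$ leaves $b$ choices for $\gamma_1$, and $\gamma_0$ is determined by the other coefficients. This proves (i) for $G_0$.

Let
$$\ell_Q(x)=\gamma_0+\sum_{a=1}^{m-1}\gamma_ax^{(a)}-x^{(m)}-\tau\big(M_Q-\tfrac14\big),$$
where superscripts denote coordinates. Then
$$\ell_Q(x(i,z,p))=Q(i)-z+\tau\big(\gamma_1p-\phi(p)-M_Q+\tfrac14\big).$$
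For small $\tau$, this has a constant nonzero sign on each cluster with $z\ne Q(i)$. On a cluster with $z=Q(i)$, it equals $\tau/4$ at $p_Q$ and is negative elsewhere. Consequently a multiple of $\psi(\ell_Q)$ equals $\mathbf 1_{A_Q}$ plus a function that is *simple*. By this we mean constant on each cluster in the case of thresholds, and affine on each cluster in the case of rectifiers.

Rotate $G_0$, together with $\lambda$ and the $\ell_Q$, so that none of their gradients is orthogonal to a nonzero difference of points of $T$. Then shrink it to obtain $G$. For a sufficiently small scale, the translates $t+G$, $t\in T$, are disjoint. The hyperplanes attached to one translate leave every other translate strictly on one side, and $\lambda$ maps all $n/k$ clusters into disjoint intervals. Let $\mathcal A$ consist of the copies of the sets $A_Q$ in all translates. Then (i) holds, and each $\mathbf 1_A$ is a multiple of one unit plus a simple function.

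A sum of simple functions is simple, so it remains to realize one simple function with $2n/k$ units. Ordering the clusters by $\lambda$, write it as a sum of $n/k$ terms $\ell\cdot\mathbf 1\{\lambda>\beta\}$, where no $\beta$ lies in the interval of a cluster. For thresholds, $\ell$ is constant and each term is one unit. For rectifiers, the term equals
$$\psi\big(R(\lambda-\beta)+\ell\big)-\psi\big(R(\lambda-\beta)\big)$$
on $T+G$ when $R$ is large. No threshold used here passes through a point of $T+G$, which gives continuity. ▌

We now complete the proof of Theorem 1. Suppose $0<c<2(m-1)$ and $g=0$. Choose $\beta,\epsilon>0$ with
$$c<(1-\epsilon)\beta,\qquad(1+\epsilon)\beta<2(m-1).$$

*One sample size.* Fix $T$ and apply Lemma 3 with $J=\lceil\beta\ln b\rceil$ and $b$ large. Then $\ln n\sim\ln b$ as $b\to\infty$. Draw $n$ inputs uniformly from the $n$ points of $T+G$, and let $\nu(A)$ be the number that fall in $A$. Put
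$$L_A\triangleq\exp\{\langle\xi,\mathbf 1_A\rangle-\nu(A)/2\},\qquad E_A\triangleq\{|2\ln L_A-J|\le\epsilon J\}.$$
The variable $L_A$ is the likelihood ratio of the target $\mathbf 1_A$ against the target zero. Under the former, $2\ln L_A$ has mean $J$ and variance at most $5J$. Hence $\mathbb E\,L_A\mathbf 1_{E_A}\to1$, uniformly in $A$.

For $A\ne A'$, let $\pi=|A\cap A'|/n\le(m-1)/n$. Independence of the examples gives
$$\mathbb E\,L_AL_{A'}\nu(A\cap A')=ne\pi\,(1+(e-1)\pi)^{n-1}\le e^{2m}|A\cap A'|. \tag{4}$$

We select sets in proportion to their likelihood, as in the likelihood encoder of source coding [25]. Fix $0<\eta<1$. Given the sample, include each $A$ in $\mathcal S$ independently with probability $\eta b^{1-m}L_A\mathbf 1_{E_A}$. For large $b$ this is at most one, by the choice of $\beta$. The vector $u=\sum_{A\in\mathcal S}\mathbf 1_A$ satisfies
$$\|\xi\|^2-\|\xi-u\|^2-c|\mathcal S|\ln n=\sum_{A\in\mathcal S}(2\ln L_A-c\ln n)-\sum_{\substack{A,A'\in\mathcal S\\A\ne A'}}\nu(A\cap A').$$
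By Lemma 3(i), the first sum has expectation at least
$$(1-o(1))\,\frac{\eta n}{2J}\big((1-\epsilon)J-c\ln n\big)\ge\kappa_0\eta n,$$
where $\kappa_0>0$ depends only on $c,\beta,\epsilon$. Lemma 3(i) also gives $\sum_{A,A'}|A\cap A'|\le nb^{2(m-1)}$. By (4), the second sum therefore has expectation at most $e^{2m}\eta^2n$. Finally, the shared units incur a penalty of at most $2cn\ln n/J^2=o(n)$.

Choose $\eta$ small. The network $f_{\mathcal S}$ of Lemma 3(ii), of size $h_{\mathcal S}$, then satisfies
$$\mathbb E\big\{\|\xi\|^2-\|\xi-f_{\mathcal S}\|^2-c\,h_{\mathcal S}\ln n\big\}\ge3\kappa n \tag{5}$$
for all large $b$, where $\kappa>0$ does not depend on $T$.

There are finitely many networks $f_{\mathcal S}$, each continuous at the points of $T+G$. Thus there is $\rho>0$ such that (5) holds with $2\kappa n$ on the right when the networks are evaluated at inputs displaced by at most $\rho$. The family $\mathcal S$ is still drawn using the undisplaced inputs; it serves only to bound the infimum in the criterion.

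*One distribution.* Start with $T_0=\{0\}$ and repeat the construction, obtaining $T_l=T_{l-1}+G_l$, sample sizes $n_l=|T_l|\to\infty$, and tolerances $\rho_l$. Take each $G_l$ so small that
$$\sum_{l'>l}\ \max_{x\in G_{l'}}\|x\|\le\rho_l\qquad\text{for every }l\ge1.$$
Let $P$ be the law of $\sum_lX_l$, where the $X_l$ are independent and uniform on $G_l$. It has compact support. The $l$th partial sum is uniform on $T_l$, and the remainder has norm at most $\rho_l$.

At $n=n_l$, the variable
$$\Gamma\triangleq\sup_{h,\ f\in\mathcal H_h}\{\|\xi\|^2-\|\xi-f\|^2-ch\ln n\}$$
therefore has mean at least $2\kappa n$. Since $0\le\Gamma\le\|\xi\|^2$ and $\mathbb E\|\xi\|^4\le3n^2$, the Cauchy–Schwarz inequality gives $\mathbb P\{\Gamma\ge\kappa n\}\ge\kappa^2/3$.

*The selected network.* Suppose that $\Gamma\ge\kappa n$ and that $\sum_i\xi_i^4\le4n$. The latter event has probability tending to one, and it implies $\|\xi\|^2\le2n$. Comparison with the zero network gives $\hat h\le3n/(c\ln n)$.

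Let $I=\{i:|\hat f(x_i)|>\delta\}$. Then
$$\kappa n-1\le\sum_i\big(2\xi_i\hat f(x_i)-\hat f(x_i)^2\big)\le2\delta\sum_i|\xi_i|+\sum_{i\in I}\xi_i^2\le3\delta n+2\sqrt{n|I|}.$$
For a small enough constant $\delta\in(0,B)$, this forces $|I|\ge\delta n$. By Lemma 2(b), $P\{|\hat f|>\delta\}$ is then bounded away from zero, except on an event of vanishing probability. Thus, at the sample sizes $n_l$, the error $\mathcal E(\hat f)$ exceeds a positive constant with probability at least $\kappa^2/3-o(1)$. ▌

### 4.3 Relation with MDL

The inequality $m+2\ge2(m-1)$ holds exactly when $m\le4$.

**Corollary 1** *For the threshold and rectifier networks of Section 2, MDL is universally consistent if and only if the number of inputs is at most four.*

One weight in each unit is redundant because of scaling. If it is left out of the count, the charge becomes $c=m+1$ and the condition becomes $m\le3$. These statements concern the parameter-counting form of MDL. They do not apply to forms that use an actual code length.

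Part of the negative result extends to logistic units. On a finite sample, a threshold network is a limit of logistic networks of the same size, so $\Gamma$ can only increase. With the distribution constructed for thresholds, the selected logistic network therefore also has $|I|\ge\delta n$ with probability bounded away from zero at $n=n_l$. Its mean square error at the training inputs does not tend to zero. We make no claim about its error at new inputs, since Lemma 2 is not available for these units.

## 5 RATES OF GENERALIZATION

Throughout this section the units are thresholds, $m\ge2$, and $n$ is large in terms of $m$.

Lemma 1 allows each unit to remove about $2(m\ln n-\ln h)$ from the sum of squares of the noise. This is accurate for sizes near $n$, which decide consistency. For $2(m-1)<c<2m$, however, it leaves open the selection of polynomially many useless units. The following bound rules this out.

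**Theorem 2** *Let $x_1,\dots,x_n\in\mathbb R^m$ be arbitrary. With probability at least $1-4e^{-\sqrt{\ln n}}$, every threshold network $u\in\mathcal H_h$, for every $1\le h\le n$, satisfies*
$$\langle\xi,u\rangle^2\le\|u\|^2\,h\,\big[m\ln n+(m-2)\ln h+C\sqrt{\ln n}\,\big].$$

The reason is that a unit needs an accurate description only if its output weight is large compared with the network. Such a unit must be nearly cancelled by the others. If the inputs are revealed one at a time, its value at the next input can then rarely be changed without changing that of another unit. The first lemma shows that this constraint takes a square root in the count.

### 5.1 Counting Networks That Nearly Cancel

Consider binary matrices with $h$ rows and $n$ columns. Fix integers $0\le r_j\le n$, and call row $j$ *active* at time $t$ if $t\le r_j$.

A *weighting* assigns a number $\omega(s)\in[0,1]$ to each possible $t$th column $s$. This number may depend on $t$ and on the preceding columns. We require
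$$\omega(s)+\omega(s')\le1\quad\text{whenever $s$ and $s'$ differ in exactly one row, and that row is active.} \tag{6}$$
The weight $W(M)$ of a matrix is the product of the weights of its columns.

**Lemma 4** *Let $\mathcal G_1,\dots,\mathcal G_h\subseteq\{0,1\}^n$ have VC-dimension at most $V$. Let $N_j$ be the number of ordered pairs from $\mathcal G_j$, equal pairs included, that agree in the first $r_j$ places. Then every weighting satisfies*
$$\sum_{M\in\mathcal G_1\times\dots\times\mathcal G_h}W(M)\le\prod_{j=1}^h\big((4h)^VN_j\big)^{1/2}.$$

PROOF: We first show that for at most $h$ numbers $\rho_j\ge0$, with $\rho^I=\prod_{j\in I}\rho_j$,
$$1+2\sum_{|I|\ge2}\rho^I\le\prod_j(1+4h\rho_j^2)^{1/2}. \tag{7}$$
Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^i\ge2$ for $i\ge2$. The left side of (7) is thus at most $\mathbb E\prod_j(1+\rho_j\zeta)$. By Hölder's inequality, this is at most $\prod_j\|1+\rho_j\zeta\|_{L^p}$ with $p=\max(h,2)$. By convexity, replacing $\zeta$ by a symmetric variable with values $\pm2$ can only increase these norms. Bonami's inequality [6] states that $\|1+a\varepsilon\|_{L^p}^2\le1+(p-1)a^2$ for a random sign $\varepsilon$ and $p\ge2$. This proves (7).

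For $w\ge0$ on $\{0,1\}^t$, let $w^0$ and $w^1$ be the functions obtained by fixing the last coordinate. Define $\Phi_{j,t}(w)$ recursively. At $t=0$ it is the single value of $w$, and otherwise
$$\Phi_{j,t}(w)^2=\begin{cases}\Phi_{j,t-1}(w^0+w^1)^2,&t>r_j,\\[2pt] \Phi_{j,t-1}(w^0\vee w^1)^2+4h\,\Phi_{j,t-1}(w^0\wedge w^1)^2,&t\le r_j.\end{cases}$$
We claim that, summing over all matrices with $t$ columns and rows $M_j$,
$$\sum_MW(M)\prod_jw_j(M_j)\le\prod_j\Phi_{j,t}(w_j). \tag{8}$$

This is clear for $t=0$. For the inductive step, fix the first $t-1$ columns and the inactive entries of the last one. For each active row, let $U_j\ge L_j$ be the two possible values of $w_j$. We may assume that all $U_j>0$, and we put $\rho_j=L_j/U_j\le1$. Let $\omega_0$ be the weight of the column that selects every $U_j$. By (6), the sum over the active entries is at most
$$\prod_jU_j\,\Big[\omega_0+(1-\omega_0)\sum_j\rho_j+\sum_{|I|\ge2}\rho^I\Big]\le\prod_jU_j\,\Big[1+2\sum_{|I|\ge2}\rho^I\Big].$$
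Here we used $\sum_j\rho_j\le1+\sum_{i<j}\rho_i\rho_j$ on $[0,1]^h$, which by multilinearity need only be checked at the vertices.

The last bound is a multilinear polynomial in the pairs $(U_j,L_j)$. Its coefficients are nonnegative and do not depend on the entries that we fixed. Summing over the inactive entries gives a factor $w_j^0+w_j^1$ for each inactive row. Now sum over the first $t-1$ columns and apply the induction hypothesis to each monomial. Inequality (7), in homogeneous form, yields (8).

Finally, suppose that $t\le r_j$ and that the support of $w$ has VC-dimension at most $V$. Then
$$\Phi_{j,t}(w)^2\le(4h)^V\sum w^2.$$
This follows by induction, as in Sauer's lemma. The support of $w^0\vee w^1$ has dimension at most $V$. That of $w^0\wedge w^1$ is empty or has dimension at most $V-1$. The sums of squares of these two functions add up to $\sum w^2$.

Apply (8) with $t=n$ and $w_j=\mathbf 1_{\mathcal G_j}$. After the coordinates beyond $r_j$ are summed out, the resulting function has sum of squares $N_j$, and its support has VC-dimension at most $V$. ▌

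We next estimate $N_j$ for halfspaces. A small perturbation of the inputs preserves all existing cuts of the index set. We may therefore assume that every $m+1$ inputs are affinely independent.

Let $\mathcal F$ be the family of cuts of the form $\{x^{(m)}>\ell(x^{(1)},\dots,x^{(m-1)})\}$ with $\ell$ affine. Since $\ell$ ranges over a vector space of dimension $m$, the VC-dimension of $\mathcal F$ is at most $m$. Every cut or its complement lies in $\mathcal F$, so networks can be written using $\mathcal F$ alone.

Put $\mathcal P_0=\mathcal F$. Let $\mathcal P_k$ be a maximal subset of $\mathcal P_{k-1}$ whose members are at Hamming distance at least $2^k$ from each other. For $K=\lceil\log_2n\rceil+1$, the family $\mathcal P_K$ has one member. Set
$$\Lambda\triangleq e^{\sqrt{\ln n}},\qquad r(k)\triangleq\lfloor n/(2^k\Lambda^7)\rfloor.$$

**Lemma 5** *Put the inputs in a uniformly random order. With probability at least $3/4$, for every $k<K$ at most $n^m\Lambda^C$ ordered pairs from $\mathcal P_k$ agree on the first $r(k)$ inputs.*

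PROOF: A given set of $D$ points out of $r'$ is missed by a random $r$-subset with probability at most $e^{-Dr/r'}$. By a union bound, the following holds with probability at least $1-4/n$ for all $1\le r\le r'\le n$:
$$\text{cuts that agree on the first $r$ inputs differ on at most $(2m+3)(r'/r)\ln n$ of the first $r'$.} \tag{9}$$

Assume (9), and take $r=r(k)$ and $r'=\min(n,\lceil\Lambda n/2^k\rceil)$. By (9) applied to the pair $(r',n)$, distinct members of $\mathcal P_k$ differ on the first $r'$ inputs. It suffices to count pairs of cuts of these $r'$ inputs that agree on the first $r$. If $r\le m$, then $r'\le\Lambda^9$ and the claim is immediate. Otherwise $r'/r\le4\Lambda^8$, and two such cuts differ in at most $D=\Lambda^9$ places.

Each input defines a hyperplane $\{\ell:\ell(x_t)=0\}$ in the space $\mathbb R^{m+1}$ of affine functions. Cuts of the first $r$ inputs correspond to the cells $Z$ of the resulting arrangement. Each cell is a cone over a simple $m$-polytope. If it has $v(Z)$ extreme rays, barycentric subdivision splits it into $m!\,v(Z)$ simplicial cones.

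Two points in the closure of $Z$ are strictly separated by at most $D$ of the first $r'$ hyperplanes. A hyperplane that meets the interior of a simplicial cone strictly separates two of its generators. Each such cone is thus crossed by at most $(m+1)^2D$ hyperplanes. It follows that $Z$ contains at most $Cv(Z)D^{m+1}$ cells of the finer arrangement. The number of pairs is therefore at most $CD^{2m+2}\sum_Zv(Z)^2$.

Aronov, Matoušek and Sharir [1] proved that, for $r$ hyperplanes in $\mathbb R^m$, the sum over cells of the squared number of faces is $O(r^m(\ln r)^{\lfloor m/2\rfloor-1})$. Apply this to the two sections $\ell(x_1)=\pm1$. Each extreme ray of $Z$ corresponds to its own vertex or unbounded edge of the section of $Z$. Hence $\sum_Zv(Z)^2\le Cn^m(\ln n)^m$, which proves the lemma. ▌

Fix $1\le h\le n$ and put $\alpha_k\triangleq(h\Lambda^32^k)^{-1/2}$.

**Lemma 6** *Fix $h'\le h$, levels $k_1,\dots,k_{h'}<K$, and a list $\mathcal V$ of at most $2+2h/\ln n$ binary vectors. Let $\mathcal T$ be the set of tuples $(A_j)\in\prod_j\mathcal P_{k_j}$ that admit a vector*
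$$u=\sum_ja_j\mathbf 1_{A_j}+v\quad\text{with}\quad v\in\operatorname{span}\mathcal V,\quad|a_j|\ge\alpha_{k_j},\quad\|u\|\le2 .$$
*Then $|\mathcal T|\le(hn)^{mh'/2}\Lambda^{Ch}$.*

PROOF: The case $h'=0$ is trivial. Otherwise fix one such $u$ for each tuple. We pass to a large part of $\mathcal T$ and construct a weighting under which every remaining tuple has weight at least $\Lambda^{-Ch}$.

*Ordering the inputs.* Put $\tau_t=(\Lambda t/(nh))^{1/2}$, so that $1/n\le\tau_t\le\sqrt\Lambda$. Call $t$ exceptional if $|u(x_t)|>\tau_t$. In a random order, the expected number of exceptional times is at most
$$\frac{nh}{\Lambda}\cdot\frac{\|u\|^2}{n}\le\frac{4h}{\Lambda}.$$
By Markov's inequality, some order satisfies the conclusion of Lemma 5 and gives at least half the tuples at most $h/\ln n$ exceptional times. Fix this order.

Call row $j$ *large* if $|a_j|>n^3$ and *moderate* otherwise. At the cost of a factor $e^{Ch}$ in $|\mathcal T|$, we may assume that all tuples have the same exceptional times, the same large rows, and the same signs of the $a_j$. Add the coordinate vectors of the exceptional times to $\mathcal V$, and use them to set $u$ to zero there.

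View each tuple as a matrix, with row $j$ active up to time $r(k_j)$. For a possible $t$th column $s$, let $z_t(s)$ be $s$ followed by the $t$th entries of the vectors in $\mathcal V$. It has $D\le4h$ coordinates. For the actual column of a tuple we write simply $z_t$. Each tuple now has a coefficient vector $a\in\mathbb R^D$, its *witness*, such that
$$|\langle a,z_t\rangle|\le\tau_t\quad\text{for all }t.$$
Moreover, the definitions give
$$\alpha_{k_j}\ge\Lambda^{3/2}\tau_t>4\Lambda\tau_t\quad\text{when row $j$ is active at time $t$.} \tag{10}$$

*The weighting.* We use a predictor that may abstain, in the spirit of [23]. Let $\theta\in\mathbb R^D$ have independent coordinates. For a moderate row, $\theta_j$ has the prescribed sign and $|\theta_j|$ is uniform on $[\alpha_{k_j},n^3]$. All other coordinates are $N(0,R^2)$, and we call them Gaussian. We take $R$ sufficiently large for all of the finitely many tuples. In particular, $R\ge1+\|a\|$ for every witness.

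Given the first $t-1$ columns of a member of $\mathcal T$, let $\mu_t$ be the law of $\theta$ conditioned on
$$|\langle\theta,z_{t'}\rangle|\le2\tau_{t'}\qquad(t'<t).$$
This law is log-concave. Its support is convex and contains the witness of every tuple with these first columns. Call a column $s$ *safe* if
$$\mu_t\{|\langle\theta,z_t(s)\rangle|>2\Lambda\tau_t\}\le e^{-\sqrt\Lambda}.$$
Call it *suspect* if it differs from a safe column in just one row, which is moderate and active. By (10), a suspect column is not safe.

Give weight zero to columns that do not continue the preceding ones within $\mathcal T$. For the remaining columns, set
$$\omega(s)=\begin{cases}1-1/n&\text{if $s$ is safe},\\ 1/n&\text{if $s$ is suspect},\\ 1/2&\text{otherwise.}\end{cases}$$
Condition (6) holds for moderate rows by construction.

For large rows, it suffices to show that a column $s'$ differing from a safe column $s$ in one large row has weight zero. If not, $s'$ comes from a tuple whose witness satisfies $|\langle a,z_t(s)\rangle|\ge n^3-\tau_t$. Consider the map
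$$\theta\mapsto\theta+(a-\theta)/(2D).$$
It sends the support of $\mu_t$ into itself and has Jacobian at least $1/2$. The density at the image is at least $e^{-1/2}$ times that at $\theta$, because $R\ge\|a\|$. The image of the event $\{|\langle\theta,z_t(s)\rangle|\le2\Lambda\tau_t\}$ therefore has probability at least $1/4$. On that image,
$$|\langle\theta,z_t(s)\rangle|\ge\frac{n^3-\tau_t}{2D}-2\Lambda\tau_t>2\Lambda\tau_t .$$
This contradicts the safety of $s$, and (6) is proved.

*The weight of a tuple.* Fix a tuple, and put $p_t=\mu_t\{|\langle\theta,z_t\rangle|\le2\tau_t\}$. Call $t$ a *pivot* if the Gaussian part of $z_t$ is at a distance $d_t>0$ from the span of the earlier Gaussian parts. Let $q\le D$ be the number of pivots. The product of the $d_t^2$ is a nonzero Gram determinant of integer vectors, so $\prod d_t\ge1$.

At a pivot, $\langle\theta,z_t\rangle$ has under $\mu_t$ an independent Gaussian summand of standard deviation $Rd_t$. Hence $p_t\le2\sqrt\Lambda/(Rd_t)$, and
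$$\prod_{\text{pivots}}p_t\le(2\sqrt\Lambda/R)^q.$$
For large $R$, no column with this Gaussian part is safe. The actual column at a pivot therefore has weight $1/2$.

The product of all the $p_t$ is the probability that $\theta$ meets all $n$ constraints. It meets them if it agrees with the witness to within $n^{-3}$ in each moderate coordinate, and in each of $q$ orthonormal coordinates for the span of the Gaussian parts. Thus $\prod_tp_t\ge n^{-Ch}R^{-q}$. The powers of $R$ cancel, leaving
$$\sum_{\text{nonpivots}}\ln(1/p_t)\le Ch\ln n. \tag{11}$$

A real log-concave variable $X$ satisfies $\mathbb P\{|X|>\Lambda b\}\le\mathbb P\{|X|>b\}^{(\Lambda+1)/2}$ for $b>0$ and $\Lambda\ge1$ [17]. If the actual column is not safe, it follows that $e^{-\sqrt\Lambda}\le(1-p_t)^{\Lambda/2}$, and so $p_t\le2/\sqrt\Lambda$. By (11), at most $Ch\sqrt{\ln n}$ columns are not safe.

If the actual column is suspect, (10) gives $p_t\le e^{-\sqrt\Lambda}$. By (11), this happens at most $Ch\ln n/\sqrt\Lambda$ times. The weight of the tuple is therefore at least
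$$(1-1/n)^n\;2^{-Ch\sqrt{\ln n}}\;n^{-Ch\ln n/\sqrt\Lambda}\ge\Lambda^{-Ch}.$$
By Lemmas 4 and 5, the weights of all tuples sum to at most $((4h)^mn^m\Lambda^C)^{h'/2}$. Dividing gives the result. ▌

### 5.2 The Noise Fitted by a Network

PROOF OF THEOREM 2: Let $u\in\mathcal H_h$ have $\|u\|=1$. We first round it to a network of the kind counted in Lemma 6.

Start with all nonconstant terms $a\mathbf 1_A$ at level $0$. For $k=0,\dots,K-1$, merge the terms at level $k$ that have the same set. Leave a term at this level if $|a|\ge\alpha_k$. Otherwise move it to level $k+1$, replacing $A$ by some $A'\in\mathcal P_{k+1}$ at distance less than $2^{k+1}$. This leaves a correction $a(\mathbf 1_A-\mathbf 1_{A'})$ of squared norm at most $2/(h\Lambda^3)$. In all there are at most $hK$ corrections.

We thin the corrections by Maurey's method [19]. Keep each one independently with probability $1/\Lambda$, and multiply those kept by $\Lambda$. The expected squared error is at most $2K/\Lambda^2$, and the expected number kept is at most $hK/\Lambda$. Some outcome therefore gives a vector
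$$\tilde u=\sum_{j=1}^{h'}a_j\mathbf 1_{A_j}+v,\qquad\|u-\tilde u\|\le\Lambda^{-1/2}.$$
Here $h'\le h$, the pairs $(k_j,A_j)$ of levels and sets are distinct, and $|a_j|\ge\alpha_{k_j}$. The vector $v$ is spanned by the constant vector, the member of $\mathcal P_K$, and at most $2h/\ln n$ further cuts.

There are at most $e^{Ch}$ choices for these further cuts, and $K^{h'}$ choices of levels. Each set of $h'$ distinct pairs has $h'!$ orderings, all of which are counted by Lemma 6. So $\tilde u$ lies in one of at most
$$\sum_{h'\le h}\frac{(hn)^{mh'/2}}{h'!}\,\Lambda^{Ch}\le e^{H},\qquad H\triangleq\frac h2\big[m\ln n+(m-2)\ln h\big]+Ch\sqrt{\ln n},$$
subspaces of dimension at most $4h$. These subspaces do not depend on $\xi$.

For a fixed subspace $W$, Gaussian concentration gives $\|\Pi_W\xi\|\le\sqrt{\dim W}+\sqrt{2z}$ with probability at least $1-e^{-z}$. Apply this to the subspaces just found. Apply it also to those of Lemma 1 for the remainder $u-\tilde u\in\mathcal H_{5h}$. With probability at least $1-2\Lambda^{-h}$, every unit vector $u\in\mathcal H_h$ satisfies
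$$|\langle\xi,u\rangle|\le(1+\Lambda^{-1/2})\Big(2\sqrt h+\sqrt{2H+2h\ln\Lambda}\Big)+C\Lambda^{-1/2}\sqrt{h\ln n}.$$
The square of the right side is at most $2H+Ch\sqrt{\ln n}$. A union bound over $h$ completes the proof. ▌

### 5.3 Size Selection Above the Critical Penalty

For $0<a\le1$, define the index of resolvability (cf. [2]) by
$$\mathcal I_n\triangleq\min_{h\le n^a}\Big\{\inf_{f\in\mathcal H_h}\int(f-g)^2dP+\frac{(h+1)\ln n}{n}\Big\}.$$

**Theorem 3** *Consider threshold networks with $m\ge2$, and apply Criterion P(c) over the sizes $h\le n^a$, where $0<a\le1$. If*
$$c>m+(m-2)a,$$
*then $\mathcal E(\hat f)=O_P(\mathcal I_n)$, uniformly in $P$ and in $|g|\le B$. If $c>2(m-1)$, the conclusion for $a=1$ holds with no restriction on the selected size.*

PROOF: Here constants may depend on $m,a,c,B$. Choose $c_1,c_2$ with $m+(m-2)a<c_1<c_2<c$. Let $h$ and $f\in\mathcal H_h$ attain $\mathcal I_n$ within a factor of two, and put $u=\hat f-f\in\mathcal H_{\hat h+h}$.

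On the sample, sizes above $n$ give no new vectors. Thus, in either case of the statement, Theorem 2 gives with probability tending to one
$$2\langle\xi,u\rangle\le2\|u\|\sqrt{c_1(\hat h+h)\ln n}\le\frac{c_1}{c_2}\|u\|^2+c_2(\hat h+h)\ln n.$$
Comparing the criterion at $\hat f$ and at $f$, we obtain
$$\|\hat f-g\|^2+(c-c_2)\hat h\ln n\le\|f-g\|^2+\frac{c_1}{c_2}\|\hat f-f\|^2+2ch\ln n+1 .$$
Since $c_1<c_2$, the triangle inequality yields
$$\|\hat f-g\|^2+\hat h\ln n\le C\big(\|f-g\|^2+(h+1)\ln n\big).$$
The right side has expectation at most $Cn\mathcal I_n$. Markov's inequality and Lemma 2(a) finish the proof. ▌

Setting $c=m+2$ shows that MDL attains the index whenever $(m-2)a<2$. With two or three inputs it needs no restriction on size. With four inputs any $a<1$ will do, and with five any $a<2/3$.

The leading term of Theorem 2 cannot be improved at either end of the range of sizes. Suppose first that the inputs are in general position and that $h=n^{o(1)}$ is even. In Baum's construction [3], two units isolate any $m$ inputs in a thin slab. A network can thus pick out the $mh/2$ largest noise values, each of which is $(1-o_P(1))\sqrt{2\ln n}$. This gives
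$$\langle\xi,u\rangle^2/\|u\|^2=(m-o_P(1))\,h\ln n.$$
At the other end, suppose that a bound $c_1h\ln n$ with $c_1<2(m-1)$ held for all inputs and sizes. The proof of Theorem 3 would then give consistency for some $c<2(m-1)$, contrary to Theorem 1.

## 6 CONCLUSIONS

For one hidden layer of threshold or rectified linear units in Gaussian noise of known variance, a charge of $c\ln n/n$ per unit, with $c>0$, ensures consistency by itself exactly when $c\ge2(m-1)$. With many inputs this is nearly twice the charge made by MDL. For threshold networks the discrepancy is a collective effect. A unit in a small network must be cancelled by others at comparable expense, whereas in a large network this expense can be shared. A learner using such networks may either pay the larger penalty or keep the MDL penalty and limit the size to a suitable power of $n$.

The distribution in Theorem 1 is built on infinitely many scales, and the failure is proved along a subsequence of sample sizes. We have not determined the critical constant for inputs with a smooth density, or for logistic units. We also leave open whether Theorem 2 is tight at intermediate polynomial sizes, and whether it extends to rectifiers.
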